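\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Complete Multiple Descriptions Region with No Excess Marginal Rate for a Class of Continuous Sources, Using Combinatorial Message Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rate-distortion region of the $L$-channel multiple descriptions (MD) problem when there is no excess marginal rate, that is, when each description taken alone operates at Shannon's rate-distortion limit. The result holds for every $L$, with a constraint at each of the $2^L-1$ receivers. We assume an iid source whose density on a compact interval is bounded away from zero, Lipschitz distortion measures such as squared error, and side distortions above their minimum values. The region is achieved by combinatorial message sharing (CMS), with one codeword for every subset of the descriptions and with the codewords in each description indexed jointly. We also give an instance in which none of the shared codewords can be dropped. The converse shows that, given a slightly noisy copy of the source, the mutual information between such descriptions can be extracted as common information. Finite-alphabet sources are not covered.
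\end{abstract}

\section{Introduction}

In the multiple descriptions (MD) problem, a source is encoded into $L$ packets, and a distortion target is set for every subset of packets that may arrive. El Gamal and Cover \cite{EGC} gave the first general achievable region for $L=2$. Zhang and Berger (ZB) \cite{ZB} enlarged it by placing a common codeword in both descriptions, and Venkataramani, Kramer and Goyal \cite{VKG} extended this to $L$ descriptions. Viswanatha, Akyol and Rose then introduced combinatorial message sharing (CMS), in which every subset of the descriptions has its own common codeword. They proved that this is a strict improvement, and asked in which scenarios it yields the complete region \cite{VAR}.

It does not always do so. Coset codes outperform it for $L\ge3$ \cite{SP}, and Brolin, Chen and Liu \cite{BCL} recently showed that even the ZB region is not tight in general. The classical exact solutions for $L=2$ need no common codeword at all \cite{Ozarow,Ahlswede,FY}. Exact solutions that do use common codewords are known for some cross-sections of the quadratic Gaussian problem \cite{VAR2} and for a class of two-description list reconstruction problems \cite{BCL}.

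The MD trade-off has two natural ends. At one end the descriptions are jointly optimal, a case which Ahlswede \cite{Ahlswede} solved for $L=2$. At the other end each description is individually optimal, and one asks how good their combinations can be. Zhang and Berger \cite{ZB95} posed this \emph{no excess marginal rate} problem for $L=2$ and gave inner and outer bounds. To our knowledge it has been solved only in special cases, such as the quadratic Gaussian one and the list problems of \cite{BCL}.

We solve it for all $L$, for sources with a density bounded away from zero on a compact interval and Lipschitz distortion measures. The answer is a CMS scheme. For $L=2$ it is the ZB scheme.

The main difficulty is to find common codewords in an arbitrary code, since mutual information usually cannot be extracted as common information \cite{GK}. We measure entropy conditionally on a slightly noisy copy of the source. At this scale, we show that conditioning can at most double a mutual information (Lemma \ref{l:key}), and that this forces extractability (Lemma \ref{l:ci}). The proof borrows Ozarow's auxiliary observation \cite{Ozarow} and the copy construction of Zhang and Yeung \cite{ZY}. It also uses the pinning method \cite{Montanari,RT}, a relative of Ahlswede's wringing, and a sampling argument of Navascu\'es and Wolfe \cite{NW}.

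Section \ref{s:def} gives the setup and the scheme. Section \ref{s:proof} states and proves the theorem.

\section{Formal Definitions and Prior results}\label{s:def}

The source $X^n$ consists of iid copies of $X$. Let $\cL=\{1,\dots,L\}$. Description $l\in\cL$ is a finite-valued function $J_l$ of $X^n$. For non-empty $K\subseteq\cL$, receiver $K$ sees $J_K=(J_l)_{l\in K}$ and outputs $Y_{K,1},\dots,Y_{K,n}$. A tuple $(R_l,D_K)$ is achievable if there are codes with $n\to\infty$ in which $J_l$ takes at most $e^{nR_l+o(n)}$ values and
\[
\frac1n\sum_i\E\, d_K(X_i,Y_{K,i})\le D_K+o(1).
\]
The achievable tuples form a closed set $\RD$. Logarithms are natural. We write $\{U\}_{\mathcal S}=(U_S)_{S\in\mathcal S}$ and
\[
\cI(S)=\{S':S'\supsetneq S\},\qquad \cJ(K)=\{S:S\cap K\neq\emptyset\}.
\]
Throughout, we assume the following.
\begin{itemize}
\item[(A1)] $X$ takes values in a compact interval, on which it has a density bounded away from zero.
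\item[(A2)] Each reconstruction alphabet is a compact metric space, possibly finite. Each $d_K(x,y)$ is continuous, and is Lipschitz in $x$ uniformly in $y$.
\end{itemize}

\subsection{No Excess Marginal Rate}

Let $R_l^*(\cdot)$ be Shannon's rate-distortion function for $d_l$. We say that a tuple has \emph{no excess marginal rate} if, for every $l$,
\[
D_l>\E\min_y d_l(X,y)\quad\text{and}\quad R_l=R_l^*(D_l).
\]

We use the dual form of $R_l^*$ \cite{Csiszar}. For such $D_l$ there are a slope $\lambda_l\in[0,\infty)$ and an output law $q$ with the following properties. The function $\nu(x)=1/\int e^{-\lambda_l d_l(x,y)}q(dy)$ satisfies $R_l^*(D_l)=\E\log\nu(X)-\lambda_lD_l$, and $\E[\nu(X)e^{-\lambda_ld_l(X,y)}]\le1$ for every $y$.

Normalize $\nu(x)e^{-\lambda_ld_l(x,y)}$ to a probability density $k_l(x|y)$ with respect to the law of $X$. Then $\log k_l$ is bounded and Lipschitz in $x$, uniformly in $y$. Every $Y$ jointly distributed with $X$ satisfies
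\begin{equation}
\E\log k_l(X|Y)\ge R_l^*(D_l)+\lambda_l\big(D_l-\E d_l(X,Y)\big).\label{e:dual}
\end{equation}

\subsection{CMS Encoding Scheme with Joint Indexing}

Take one finite-valued random variable $U_S$ for each non-empty $S\subseteq\cL$, with conditional law
\begin{equation}
P(\{u\}|x)=\prod_S P\big(u_S\,\big|\,x,\{u\}_{\cI(S)}\big).\label{e:net}
\end{equation}
Let $\RD_*$ be the closure of the set of tuples such that, for some law (\ref{e:net}) and some functions $\psi_K$,
\begin{equation}
\begin{aligned}
R_l&\ge I\big(X;\{U\}_{\cJ(l)}\big)&&\forall l,\\
D_K&\ge \E\, d_K\big(X,\psi_K(\{U\}_{\cJ(K)})\big)&&\forall K.
\end{aligned}\label{e:region}
\end{equation}

The codebooks are the shared and base layers of CMS \cite{VAR}, with no refinement layer. The codebook of $U_S$ is superposed on those of its supersets, and its codeword is carried by every description $l\in S$.

There is one difference from \cite{VAR}: a description indexes its codewords jointly, instead of concatenating their indices. This removes the redundancy among them, as the binning versions of CMS do \cite{AVR,SP}. For $L=2$ the difference disappears. The scheme is thus not new, and our contribution is the converse.

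\section{Proof of optimality}\label{s:proof}

\begin{thm}
Let $L\ge2$ and assume (A1) and (A2).

(i) $\RD_*\subseteq\RD$.

(ii) A tuple with no excess marginal rate belongs to $\RD$ if and only if it belongs to $\RD_*$.

(iii) There is an instance satisfying (A1) and (A2) in which every shared codeword is needed. That is, for each $S$ with $|S|\ge2$, some achievable tuple with no excess marginal rate is lost from $\RD_*$ if only laws with $I(X;U_S|\{U\}_{\cI(S)})=0$ are allowed.
\end{thm}

\textbf{Proof of (i)}: Treat the sets $S$ in order of decreasing size. For each choice of the indices in $\cI(S)$, draw a codebook of rate $I(X;U_S|\{U\}_{\cI(S)})+\epsilon$ from $P(u_S|\{u\}_{\cI(S)})$. Select the codewords in the same order by likelihood encoding. By the soft covering lemma \cite{Cuff}, the source and the selected codewords are asymptotically iid in total variation, with conditional law (\ref{e:net}).

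Description $l$ sends the position of its index tuple in the list of all index tuples whose codewords are jointly typical for $\{U\}_{\cJ(l)}$. Up to $O(\epsilon)$, the expected length of this list has exponent
\[
H(\{U\}_{\cJ(l)})-\sum_{S\ni l}H(U_S|X,\{U\}_{\cI(S)}),
\]
which equals $I(X;\{U\}_{\cJ(l)})$ by (\ref{e:net}). Receiver $K$ recovers the codewords in $\cJ(K)$ and applies $\psi_K$. All rate and distortion bounds hold to within $O(\epsilon)$ with high probability, so the random choices can be fixed. \hfill$\square$

\medskip
Part (ii) takes five steps. Step 1 defines an entropy function on a class of variables that contains the descriptions. Step 2 proves the key inequality. Step 3 extracts a common variable for each subset. Steps 4 and 5 turn these variables into a law of the form (\ref{e:net}).

\medskip
\textbf{Proof of (ii), Step 1: Regular variables}. By (A1), $X$ is a strictly increasing Lipschitz function of a standard Gaussian variable. We may therefore assume that $X$ has the standard Gaussian law $\gamma$, that the $d_K$ are bounded and Lipschitz in $x$, and that each $\log k_l$ is bounded and $b$-Lipschitz. Fix a sequence of codes achieving the given tuple, and put $T=J_\cL$.

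Let $N_t\in\mathbb R^n$ be the stationary Ornstein--Uhlenbeck process $dN=-N\,dt+\sqrt2\,dB$ with $N_0=X^n$. A finite-valued variable $V$ is \emph{known at time $\delta$} if it is a function of $(N_r)_{r\le\delta}$ and of auxiliary randomness independent of the process. Its score at a time $t>\delta$ is
\[
s_V^t=\nabla_y\log P(V|N_t=y)\big|_{y=N_t}.
\]
For $\delta<r<t$ and $\tau=t-r$, the vector
\[
\Xi=(N_r-e^{-\tau}N_t)/\sqrt{1-e^{-2\tau}}
\]
is standard Gaussian and independent of $N_t$. Writing $AV$ for the pair $(A,V)$, we have the standard identities
\begin{equation}
\begin{aligned}
\tfrac{d}{dt}H(V|N_t)&=\E|s_V^t|^2,\\
\E[s_V^r|V,N_t]&=e^{\tau}s_V^t,\\
\E[s_{AV}^t|V,N_t]&=s_V^t,\\
\E[\Xi|V,N_t]&=\sqrt{e^{2\tau}-1}\;s_V^t .
\end{aligned}\label{e:score}
\end{equation}
The second one gives
\begin{equation}
\E|s_V^r-s_V^t|^2\le\E|s_V^r|^2-\E|s_V^t|^2.\label{e:cauchy}
\end{equation}

Let $k_l^t(\cdot|y)$ be $k_l(\cdot|y)$ evolved for time $t$, and let $\sigma_l^t$ be the vector with entries $\partial_x\log k_l^t(N_{t,i}|Y_{l,i})$. These entries are bounded by $b$. The average divergence of the law of $X^n$ given $J_l$ from $\prod_i k_l(\cdot|Y_{l,i})\gamma$ is
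\begin{equation}
H(J_l)-\sum_i\E\log k_l(X_i|Y_{l,i})=o(n),\label{e:flat}
\end{equation}
by (\ref{e:dual}) and the absence of excess marginal rate. De Bruijn's identity for divergence then gives
\begin{equation}
\int_0^\infty\E|s_{J_l}^t-\sigma_l^t|^2\,dt=o(n).\label{e:sigma}
\end{equation}
Pass to a subsequence on which the integrand is $o(n)$ for almost every $t$. All limits in $n$ are taken along a fixed non-principal ultrafilter on this subsequence, so that bounded sequences converge.

Call a sequence $V=(V_n)$ \emph{regular} if $V_n$ is known at a time $\delta_n\to0$ and
\[
\sH(V):=\sup_{t>0}\ \lim_n\frac{H(V_n|N_t)}{tn}<\infty .
\]
Tuples of regular variables are regular. Each $J_l$ is regular, since (\ref{e:score}) and (\ref{e:sigma}) give $H(J_l|N_t)\le2b^2tn+o(n)$.

By (\ref{e:score}) and (\ref{e:cauchy}), $H(V|N_t)$ is concave in $t$. So the supremum is the limit as $t\to0$, and it also equals $\lim_{t\to0}\lim_n\E|s_V^t|^2/n$. In particular, $\sH$ obeys all Shannon inequalities. We write $\sI$ for the associated mutual information.

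By (\ref{e:cauchy}), the limits
\[
\ip{h_A}{h_B}:=\lim_{t\to0}\lim_n\E\ip{s_A^t}{s_B^t}/n
\]
exist, and they define vectors $h_V$ in an inner product space. We have $\ip{h_{AV}}{h_V}=|h_V|^2=\sH(V)$. Put
\begin{align*}
u(A;B|C)&=h_{AC}+h_{BC}-h_{ABC}-h_C,\\
\sO(A;B|C)&=\ip{h_{AC}-h_C}{h_{BC}-h_C}.
\end{align*}
Expanding the square gives
\begin{equation}
\sI(A;B|C)=2\sO(A;B|C)-|u(A;B|C)|^2.\label{e:IO}
\end{equation}

Call $t_n\to0$ \emph{slow} for $V$ if $V_n$ is known at time $t_n$, and both $H(V|N_{t_n})/(t_nn)$ and $\E|s_V^{t_n}|^2/n$ tend to $\sH(V)$. Slow sequences exist by diagonalization, and any larger sequence tending to zero is also slow. If $t_n$ is slow for $A$ and for $B$, then $\E\ip{s_A^{t_n}}{s_B^{t_n}}/n\to\ip{h_A}{h_B}$ by (\ref{e:cauchy}).

\medskip
\textbf{Step 2: The key inequality}.

\begin{lem}\label{l:key}
For all regular $A,B,C,V$,
\begin{equation}
\ip{h_A+h_B-h_{AB}}{h_{CV}-h_C}\ge0.\label{e:key}
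\end{equation}
Consequently $|u(A;B|C)|^2\le\sI(A;B|C)$, and
\begin{equation}
\sI(A;B|C,V)\le2\,\sI(A;B|C).\label{e:two}
\end{equation}
\end{lem}

\begin{proof}
Let $r_n$ be slow for all tuples of the variables under consideration. Put $t_n=\sqrt{r_n}$, $N=N_{t_n}$ and $m=nt_n$. Define $\Xi$ from the times $r_n,t_n$, and let $\mu_A=\E[\Xi|A,N]$. Up to $o(m)$,
\begin{gather*}
\E\ip{\mu_A}{\mu_B}=2m\ip{h_A}{h_B},\\
H(A|N)=I(A;\Xi|N)=m\sH(A).
\end{gather*}
The average divergence of the law of $\Xi$ given $(A,N)$ from the unit Gaussian with mean $\mu_A$ is therefore
\[
I(A;\Xi|N)-\tfrac12\E|\mu_A|^2=o(m).
\]
Talagrand's inequality \cite{Talagrand} bounds the squared Wasserstein distance to a unit Gaussian by twice the divergence. Hence
\begin{equation}
\E|\Xi-\mu_A-G_A|^2=o(m)\label{e:tal}
\end{equation}
for some standard Gaussian $G_A$ independent of $(A,N)$. The same holds for the other tuples.

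\emph{First claim:} for every regular $W$,
\begin{equation}
\ip{h_W}{h_{CV}-h_C}\ge0.\label{e:mono}
\end{equation}
Include $W$ when choosing $r_n$. The triples $(C,N,G_{CV})$ and $(C,N,G_C)$ have the same law. By (\ref{e:tal}) for $C$, there is thus a standard Gaussian $\Xi'$, independent of $N$, within $o(m)$ in mean square of $\mu_C+G_{CV}$. By (\ref{e:tal}) for $CV$, it is also within $o(m)$ of $\Xi-(\mu_{CV}-\mu_C)$. So
\[
\E\ip{\mu_W}{\Xi'}=2m\big(\sH(W)-\ip{h_W}{h_{CV}-h_C}\big)+o(m).
\]
On the other hand,
\[
\E\big|\E[\Xi'|W,N]\big|^2\le2I(W;\Xi'|N)\le2H(W|N).
\]
By Cauchy--Schwarz, $\E\ip{\mu_W}{\Xi'}\le2m\sH(W)+o(m)$. This proves (\ref{e:mono}).

Next put $e=\E[\mu_{CV}-\mu_C|A,B,N]$, so that $\E|e|^2=O(m)$. For $\eta\in[0,1]$ and a fresh standard Gaussian $G$, let
\[
v_\eta=\mu_{AB}-\eta e,\qquad Y_\eta=v_\eta+G.
\]
The average divergence of the law of $Y_\eta$ given $N$ from the standard Gaussian is
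\begin{equation}
\Delta(\eta)=\tfrac12\E|v_\eta|^2-I(AB;Y_\eta|N).\label{e:Delta}
\end{equation}

\emph{Second claim:} $\Delta(\eta)\le\frac12\eta^2\E|e|^2+o(m)$.

Let $\Phi$ be the log-density of $Y_0$ given $N$, relative to the standard Gaussian. It is convex, with gradient $\E[\mu_{AB}|Y_0,N]$. Take $G=G_{AB}$ for the moment. Then
\[
\Delta(0)=\E\Phi(Y_0)\le\E\Phi(\Xi)+\E\ip{\nabla\Phi(Y_0)}{Y_0-\Xi}.
\]
The first term is at most $0$ by Jensen's inequality. The second is $o(m)$ by (\ref{e:tal}).

Return to a fresh $G$. The gradient formula for the Gaussian channel \cite{PV} reads
\[
\tfrac{d}{d\eta}I(AB;Y_\eta|N)=-\E\ip{v_\eta-\E[v_\eta|Y_\eta,N]}{e}.
\]
Let $W_\eta$ be a sample from the posterior of $(A,B)$ given $(Y_\eta,N)$. Then
\begin{align*}
\Delta'(\eta)&=-\E\ip{\E[v_\eta|Y_\eta,N]}{e}\\
&\le-\E\ip{\mu_{AB}(W_\eta,N)}{e}+\eta\,\E|e|^2.
\end{align*}
For any sequence $\eta_n$, the variable $W=W_{\eta_n}$ is known at time $t_n$, and $(W,N)$ has the law of $((A,B),N)$. So $W$ is regular and $t_n$ is slow for it. Also, $W$ is independent of $(C,V)$ given $(A,B,N)$. Therefore
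\[
\E\ip{\mu_{AB}(W,N)}{e}=2m\ip{h_W}{h_{CV}-h_C}+o(m),
\]
which is at least $-o(m)$ by (\ref{e:mono}). Since $\eta_n$ was arbitrary, the bound is uniform in $\eta$. Integration proves the second claim.

Now use the inequality
\[
I(A;B|N)\ge I(A;Y_\eta|N)+I(B;Y_\eta|N)-I(AB;Y_\eta|N).
\]
The divergence of a law from the standard Gaussian is at least half its squared mean. Hence
\[
I(A;Y_\eta|N)\ge\tfrac12\E|\mu_A|^2-\eta\E\ip{\mu_A}{e}-\Delta(\eta),
\]
and likewise for $B$. Substitute these bounds and (\ref{e:Delta}). The terms free of $\eta$ cancel up to $o(m)$, leaving
\[
\eta\,\E\ip{\mu_A+\mu_B-\mu_{AB}}{e}\ge-\eta^2\E|e|^2-o(m).
\]
Divide by $\eta m$, take the limit in $n$, and let $\eta\to0$. This proves (\ref{e:key}).

For the consequences, (\ref{e:key}) first gives
\[
\sI(A;B|C)-\sO(A;B|C)=\ip{u(AC;BC)}{h_{ABC}-h_{AC}}\ge0.
\]
With (\ref{e:IO}) this yields $|u|^2\le\sO\le\sI\le2\sO$. Next, $h_{ACV}-h_{CV}=h_{AC}-u(AC;CV)$, and similarly for $B$. Two more applications of (\ref{e:key}) give
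\begin{align*}
\sO(A;B|C,V)&\le\ip{h_{AC}}{h_{BCV}-h_{CV}}\\
&=\ip{h_{AC}-h_C}{h_{BC}-u(BC;CV)}\\
&\le\ip{h_{AC}-h_C}{h_{BC}}=\sO(A;B|C).
\end{align*}
This proves (\ref{e:two}).
\end{proof}

The chain rule and (\ref{e:two}) imply
\begin{align}
\sI(A;B_1,\dots,B_q|C)&\le2\sum_j\sI(A;B_j|C),\label{e:comp}\\
\sI(A;B|C)&\le\sI(A;V|C)+2\sI(A;B|V).\label{e:tri}
\end{align}

Write $A\sim A'$ if, for some $t_n\to0$, both tuples are known at time $t_n$ and have the same joint law with $N_{t_n}$. This then holds at all later times, and corresponding subtuples have the same $\sH$.

\begin{lem}[Copies]\label{l:copy}
Let $A\sim A'$, $B$ and $\Omega$ be regular. There is a regular $B'$ with $(A',B')\sim(A,B)$ and $\sI(B';\Omega|A')=0$.

When $A'=A$, we call $B'$ a copy of $B$ over $A$. Any finite number of such copies can be chosen exchangeable with $B$ given $A$, and each with zero $\sI$, given $A$, with $\Omega$ and the other copies together.
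\end{lem}

\begin{proof}
Take $t_n$ slow for all tuples involved. Draw $B'$ from $(A',N_{t_n})$, using the law of $B$ given $(A,N_{t_n})$. Then $t_n$ is slow for $A'B'$. By (\ref{e:score}),
\[
\E[s_{A'B'}^{t_n}-s_{A'}^{t_n}\,|\,A',\Omega,N_{t_n}]=0.
\]
So $\sO(B';\Omega|A')=0$, and (\ref{e:IO}) gives the claim. For several copies, draw them independently at the same time $t_n$. Apply the same argument to each pair, and then use (\ref{e:comp}).
\end{proof}

Below, $\Omega$ always consists of all variables constructed so far.

\medskip
\textbf{Step 3: Common information}. This step uses only Shannon inequalities, (\ref{e:two}) and Lemma \ref{l:copy}. We first show that the dependence between two variables can be removed at a cost only logarithmically larger than their mutual information.

\begin{lem}\label{l:wyner}
Let $A,B$ be regular, $\iota=\sI(A;B)$ and $H\ge\sH(B)$. For each integer $p\ge0$ and each $\eta>0$, there is a regular $W$ with $\sI(A;B|W)\le\eta$ and
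\[
\sI(AB;W)\le(4p+4)\iota+2^{-p}H+\eta .
\]
\end{lem}

\begin{proof}
We take $W=(V,C)$, where
\begin{equation}
\begin{gathered}
\sI(AB;V)\le4p\iota,\qquad \sI(A;C|B,V)=0,\\
\sI(A;B|C,V)\le\eta,\qquad\sI(B;C|V)\le2^{-p}H+4\iota+\eta.
\end{gathered}\label{e:ind}
\end{equation}
We show by induction on $p$ that such $V,C$ exist for every $\eta$. For $p=0$, take $V$ constant and $C=B$.

Suppose that (\ref{e:ind}) holds for $p$ with a tolerance $\eta_0$. Let $A_1=A$, and let $A_2$ be a copy of $A$ over $(B,C,V)$. Then $\sI(A_1;A_2,C|B,V)=0$. Let $B'$ be a copy of $B$ over $(A_1,A_2,V)$, and put $V'=(V,B')$. Then $\sI(A_1;A_2|V')=0$, and
\begin{align*}
\sI(A_1,A_2,B,C;B'|V)&=\sI(A_1,A_2;B|V)\\
&\le2\sI(A;B|V)\le4\iota .
\end{align*}
It follows that $\sI(A_jB;V')\le4(p+1)\iota$ for $j=1,2$, and that $\sI(B;C|V')\le\sI(B;C|V)+4\iota$.

Let $\Sigma_1$ consist of $q$ copies of $A_1$ over $(B,C,V',A_2)$. Let $\Sigma_2$ consist of $q$ copies of $A_2$ over $(B,C,V',\Sigma_1)$. By (\ref{e:comp}) we get first $\sI(\Sigma_1;A_2|V')=0$, and then $\sI(\Sigma_1;\Sigma_2|V')=0$.

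Each of these $2q$ copies has information at most $2\eta_0$ with $B$ given $(C,V')$, by (\ref{e:two}). Using (\ref{e:comp}) again,
\begin{align*}
\sI(B;\Sigma_1|V')+\sI(B;\Sigma_2|V')&\le\sI(B;\Sigma_1\Sigma_2|V')\\
&\le\sI(B;C|V')+8q\eta_0 .
\end{align*}
So some $j$ satisfies
\[
\sI(B;\Sigma_j|V')\le2^{-p-1}H+4\iota+(4q+1)\eta_0 .
\]

By (\ref{e:two}), both $\sI(A_1;C,A_2|B,V')$ and $\sI(A_2;C,\Sigma_1|B,V')$ vanish. Hence $\sI(A_j;\Sigma_j|B,V')=0$. Finally, expand $\sI(A_j\Sigma_j;B|V')\le H$ into $q+1$ terms by the chain rule. One term is at most $H/(q+1)$. Exchangeability and (\ref{e:two}) give
\[
\sI(A_j;B|\Sigma_j,V')\le2H/(q+1).
\]
Choose $q$ large and then $\eta_0$ small. Then $(V',\Sigma_j)$ satisfies (\ref{e:ind}) for $p+1$ and the pair $(A_j,B)$. Lemma \ref{l:copy} transfers it to $(A,B)$.
\end{proof}

\begin{lem}\label{l:ci}
For regular $A,B,\Omega$ and $\epsilon>0$, there is a regular variable $C$, written $A\wedge B$, with
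\[
\sI(A;B|C)\le\epsilon,\quad\sI(C;B\Omega|A)\le\epsilon,\quad\sI(C;A\Omega|B)\le\epsilon .
\]
\end{lem}

\begin{proof}
By copying $C$ over $(A,B)$, we may ignore $\Omega$. Put $H=\max(\sH(A),\sH(B))$ and fix an integer $M\ge(H+1)/\epsilon$. Let $C$ come within $\eta\le1$ of the infimum of
\[
\sI(A;B|C)+M\big[\sI(A;C|B)+\sI(B;C|A)\big].
\]
The bracket is then at most $\epsilon$. Suppose that $\sI(A;B|C)>\epsilon$. We derive a contradiction when $\eta$ is small in terms of $M,H,\epsilon$.

For the rest of the proof, all quantities are conditioned on $C$, and all copies are also taken over $C$. Lemma \ref{l:wyner} holds in this setting with the same proof. Comparing $C$ with $(C,W)$ shows that every regular $W$ satisfies
\begin{equation}
\sI(AB;W)\le(M+1)\big[\sI(A;W|B)+\sI(B;W|A)\big]+\eta.\label{e:edge}
\end{equation}

\emph{A long chain.} Start with $A_0=A$ and $A_1=B$. Given $A_0,\dots,A_k$, let $(A_{2k},\dots,A_{k+1})$ be a copy of $(A_0,\dots,A_{k-1})$ over $A_k$. This produces chains, Markov with respect to $\sI$, whose lengths $k$ are powers of two. By Lemma \ref{l:copy}, every adjacent pair satisfies (\ref{e:edge}).

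Let $\iota_k=\sI(A_0;A_k)$. At the doubling step, make $q=\lceil2H/\iota_k\rceil$ exchangeable copies, of which the chain keeps one. The chain rule and (\ref{e:comp}), applied to the copies of $A_0$, give
\[
H\ge q\iota_k-q(q-1)\iota_{2k}.
\]
Thus $\iota_{2k}\ge\iota_k^2/(6H)$, and
\begin{equation}
\iota_k\ge6H(\epsilon/6H)^k.\label{e:lower}
\end{equation}
Apply Lemma \ref{l:wyner} to $(A_0,A_k)$ with $p=\lceil k\log_2(6H/\epsilon)\rceil$. We obtain $W$ with
\[
\sI(A_0;A_k|W)\le\eta,\qquad\sI(A_0A_k;W)\le(4p+5)\iota_k+\eta.
\]
By Lemma \ref{l:copy}, we may assume that $W$ has zero information with the chain given its two ends.

\emph{Decay towards the middle.} Put $w_j=\sI(A_j;W)$, and for $a\le k/2$ put $f(a)=\sI(A_a,\dots,A_{k-a};W)$. The function $f$ is non-increasing. The Markov property and (\ref{e:comp}) give
\[
f(a)=\sI(A_aA_{k-a};W)\le2(w_a+w_{k-a}).
\]
The Markov property also shows that each of the sums $\sum_j\sI(A_{j+1};W|A_j)$ and $\sum_j\sI(A_j;W|A_{j+1})$, over $a\le j<k-a$, is at most $f(a)$. Summing (\ref{e:edge}) over these edges gives
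\[
\frac12\sum_{j=a}^{k/2-1}f(j)\le2(M+1)f(a)+k\eta .
\]
With $\ell=8(M+1)$, it follows that $f(a+\ell)\le f(a)/2+2k\eta/\ell$ whenever $a+\ell\le k/2$. Therefore
\[
w_{k/2}\le2^{-\lfloor k/2\ell\rfloor}f(0)+k\eta .
\]

Since $\sI(A_0;A_k|A_{k/2})=0$, we have $f(0)\ge w_0+w_k-w_{k/2}$. Also $\iota_k-\sI(A_0;A_k|W)=w_0+w_k-f(0)$. Hence
\[
\iota_k\le2^{-\lfloor k/2\ell\rfloor}(4p+5)\iota_k+(k+2)\eta .
\]
As $p$ is linear in $k$, we can fix $k$, depending only on $M,H,\epsilon$, so that the coefficient of $\iota_k$ on the right is at most $1/2$. Then $\iota_k\le(2k+4)\eta$, which contradicts (\ref{e:lower}) for small $\eta$.
\end{proof}

List the non-empty subsets of $\cL$ by decreasing size, and let $C_{<S}$ denote the variables $C_{S'}$ with $S'$ listed before $S$.

\begin{lem}\label{l:venn}
For each $\eta>0$ there are regular variables $C_S$, with $C_{\{l\}}=J_l$, such that for all $K$ and $S$,
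\[
\sI(T;\{C\}_{\cJ(K)}|J_K)\le\eta,\qquad\sI(C_S;C_{<S}|\{C\}_{\cI(S)})\le\eta.
\]
\end{lem}

\begin{proof}
Use Lemma \ref{l:ci} with tolerance $\epsilon$. Implied constants depend only on $L$. For each $S=\{l_1,\dots,l_q\}$ in turn, put $E_1=J_{l_1}$, $E_j=J_{l_j}\wedge E_{j-1}$ and $C_S=E_q$. By (\ref{e:two}), $\sI(C_S;C_{S'}|T)\le2\epsilon$ for $S\ne S'$. Induction with (\ref{e:tri}) gives
\begin{equation}
\sI(T;C_S|J_l)=O(\epsilon)\qquad(l\in S).\label{e:v1}
\end{equation}
For any regular $V$, two applications of (\ref{e:tri}) give
\begin{align*}
\sI(T;V|E_j)&\le\sI(J_{l_j};V|E_j)+2\sI(T;V|J_{l_j})\\
&\le\epsilon+2\sI(T;V|E_{j-1})+2\sI(T;V|J_{l_j}).
\end{align*}
Hence
\begin{equation}
\sI(T;V|C_S)=O\Big(\epsilon+\sum_{l\in S}\sI(T;V|J_l)\Big).\label{e:v2}
\end{equation}

Let $S\ne S'$ and $V=C_S\wedge C_{S'}$. By (\ref{e:tri}) and (\ref{e:v1}), $\sI(T;V|J_l)=O(\epsilon)$ for every $l\in S\cup S'$. So $\sI(T;V|C_{S\cup S'})=O(\epsilon)$ by (\ref{e:v2}). Now apply (\ref{e:tri}) three times:
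\begin{align*}
\sI(C_S;V|T)&\le\sI(C_S;C_{S'}|T)+2\epsilon,\\
\sI(C_S;V|C_{S\cup S'})&\le\sI(T;V|C_{S\cup S'})+2\sI(C_S;V|T),\\
\sI(C_S;C_{S'}|C_{S\cup S'})&\le\sI(C_S;V|C_{S\cup S'})+2\epsilon .
\end{align*}
All three are $O(\epsilon)$. If $S'$ precedes $S$, then $S\cup S'\in\cI(S)$. The second assertion now follows from the chain rule and (\ref{e:two}). The first follows from (\ref{e:v1}) in the same way.
\end{proof}

\medskip
\textbf{Step 4: Factoring the likelihood of one symbol}. Let $\eta$ run through a sequence tending to zero. From now on, $o(1)$ refers to this limit.

For each $\eta$, take the variables $C_S$ of Lemma \ref{l:venn}, and the variables $E_{l,K}=J_l\wedge J_K$ with tolerance $\eta$. For any $A,B,E$,
\[
u(A;B)-u(A;E)=u(A;B|E)-u(A;E|B).
\]
So Lemma \ref{l:key} gives
\begin{equation}
|u(J_l;J_K)-u(J_l;E_{l,K})|\le2\sqrt\eta.\label{e:uE}
\end{equation}

Choose $t$ small and then $n$ large, with $t\to0$ and $tn\to\infty$, so that the following hold for all tuples of these variables.
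\begin{itemize}
\item They are known before time $t/2$.
\item Their entropies given $N_t$, divided by $tn$, are within $\eta$ of $\sH$.
\item The inner products of their scores at times $t/2$ and $t$, divided by $n$, are within $\eta$ of their limits.
\item $\E|s^t_{J_l}-\sigma^t_l|^2\le\eta n$ for each $l$.
\end{itemize}

Write $N=N_t$. Let $i$ be an independent uniform coordinate, and put $\xi=N_i$ and $Q=(i,(N_j)_{j\ne i})$. Then $\xi$ has law $\gamma$ and is independent of $Q$. Let $s_K$ be the $i$th entry of $s^t_{J_K}$. Let $\rho_K$ be the square root of the density of $\xi$ given $(J_K,Q)$, relative to $\gamma$. Put
\[
F=\big(\xi,(s_K,\rho_K)_{K\subseteq\cL}\big),
\]
with locally uniform convergence for the $\rho_K$. Define $F^-$ in the same way at time $t/2$.

The laws of $F$ and $F^-$ are tight. Indeed, $\E\int(\rho_K')^2d\gamma=\E s_K^2/4$ is bounded, and the Gaussian Sobolev embedding is compact.

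We may also choose $t,n$ so that the distance between $F$ and $F^-$ tends to zero in probability. For $s_K$ this follows from (\ref{e:cauchy}). For $\rho_K$, take a bounded Lipschitz $\chi$. Then $\int\chi\rho_K^2d\gamma$ is within $O(\sqrt t)$ in $L^2$ of $\E[\chi(X_i)|J_K,Q]$, which is a reverse martingale in $t$. The limit in $n$ of its second moment is bounded and monotone, so its increment between $t/2$ and $t$ vanishes as $t\to0$. Countably many $\chi$, together with tightness, give the claim.

The next lemma reveals a few coordinates so as to remove weak global correlations.

\begin{lem}[Pinning]\label{l:pin}
Along a subsequence, there are numbers $\theta$ with $\eta tn\le\theta=o(tn)$, and a variable $Z$ known at time $t/2$, with these properties.

(a) $Z$ consists of independent random indices and a part of entropy at most $\theta$.

(b) Let $B$ be jointly distributed with $(T,Z,N)$, with $i$ independent of all four. If $I(T;B|J_K,Z,N)=O(\theta)$, then for every bounded continuous $\chi$,
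\[
\E[\chi(F)|B,J_K,Z,N,i]-\E[\chi(F)|J_K,Z,N,i]\to0
\]
in $L^1$. The set $K$ may be empty.
\end{lem}

\begin{proof}
Pass to a subsequence on which $F$ converges in law. Quantize with $M$ cells whose boundaries are null for the limit law. Let $M\to\infty$ so slowly that the quantized $F$ and $F^-$ agree with probability tending to one, and that each $\chi(F)$ is asymptotically a function of them. Let $\hat F$ be the quantized $F^-$.

Let $Z_k$ list $k$ independent uniform coordinates and the values of $\hat F$ at them. The function
\[
\beta_K(k)=H(\hat F|J_K,N,i,Z_k)
\]
is non-increasing and at most $\log M$. Put $k_j=\lceil\eta tn\rceil M^j$, and let $M$ grow so slowly that $k_M\log M=o(tn)$. Some $j<M$ satisfies
\[
\sum_K\big(\beta_K(k_j)-\beta_K(k_{j+1})\big)\le2^L\log M/M.
\]
Take $Z=Z_{k_j}$ and $\theta=k_j\log M$. This gives (a).

Statement (b) involves only $(T,Z,N,i,B)$. We may therefore take $B$ independent of $N_{t/2}$ and of the further coordinates, given $(T,Z,N)$. Put $k=k_{j+1}-k_j$, and consider the next $k$ values of $\hat F$. Given their coordinates and $(J_K,Z,N)$, their joint entropy is at least $k\beta_K(k_{j+1})$. Conditioning on $B$ lowers it by $O(\theta)=o(k)$. By subadditivity,
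\[
H(\hat F|B,J_K,Z,N,i)\ge\beta_K(k_{j+1})-o(1).
\]
Thus $I(\hat F;B|J_K,Z,N,i)\to0$, and Pinsker's inequality gives (b).
\end{proof}

Revealing $Z$ does not change the scores. Integrating (\ref{e:score}) over $[t/2,t]$ and using (a),
\[
\E|s^t_{J_KZ}|^2\le\E|s^{t/2}_{J_K}|^2+2\theta/t=\E|s^t_{J_K}|^2+o(n).
\]
By the third identity in (\ref{e:score}),
\begin{equation}
\E|s^t_{J_KZ}-s^t_{J_K}|^2=o(n).\label{e:Z}
\end{equation}

Write $P_K=\E[\,\cdot\,|J_K,Z,N,i]$, and write $\approx$ for equality up to $o(1)$ in $L^1$. Define $g_S$ by M\"obius inversion of
\[
s_K=\sum_{S\in\cJ(K)}g_S .
\]
We claim that
\begin{equation}
P_l\,g_S\approx\mathbf 1\{l\in S\}\,g_S.\label{e:proj}
\end{equation}

If $l\notin S$, then $g_S$ is a linear combination of differences $s_\cL-s_K$ with $l\in K$. By (\ref{e:score}) and (\ref{e:Z}), $P_l$ sends each of these to $o(1)$.

If $l\in S$, then $g_S$ is a linear combination of the terms $s_l+s_K-s_{K\cup\{l\}}$. Each term is a continuous function of $F$ and is bounded in $L^2$. By (\ref{e:uE}), it is also within $o(1)$ of a function of $(E_{l,K},J_l,N,i)$. Apply Lemma \ref{l:pin} to its truncations, with $B=E_{l,K}$ and conditioning on $J_l$. This shows that $P_l$ changes the term by $o(1)$, and proves (\ref{e:proj}).

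For $l\in S$, it follows that
\[
g_S\approx\prod_{j\in S}P_j\prod_{j\notin S}(1-P_j)\,s_l .
\]
Since $s_l$ is within $o(1)$ of a variable bounded by $b$, $g_S$ is within $o(1)$ of a variable bounded by $2^Lb$. Let $g_S^l$ be $P_lg_S$ clipped to $[-2^Lb,2^Lb]$. It is a function of $(J_l,Z,Q,\xi)$, and $g_S^l\approx g_S$. Define
\[
\varphi_S^l(x)=\int_\xi^x g_S^l(J_l,Z,Q,x')\,dx'.
\]

We now integrate the scores. Let $V$ be $J_K$ or $(J_K,Z)$, and put $p_x(v)=P(V=v|Q,\xi=x)$. Let $\alpha(v,Q,x)$ be uniformly bounded, with $\alpha\approx\partial_x\log p_x$ at $(V,\xi)$. The derivative of $p_xe^{-\int\alpha}$ in $x$ is $(\partial_x\log p_x-\alpha)p_xe^{-\int\alpha}$. Therefore, for each fixed $c$,
\begin{equation}
\E\sup_{|x|,|x'|\le c}\sum_v\Big|p_x(v)-p_{x'}(v)e^{\int_{x'}^x\alpha}\Big|\to0.\label{e:ode}
\end{equation}

Apply this first with $V=(T,Z)$ and $\alpha=\sum_Sg_S^{\min S}$. It shows that the laws $p_x$ and $p_{x'}$ are within a constant factor of each other, up to $o(1)$ in $L^1$. So if a bounded function of $(T,Z,Q,x')$ is $\approx0$ at $x'=\xi$, its integral from $\xi$ to any fixed $x$ tends to zero in probability.

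Write $\doteq$ for equality up to $o(1)$ in probability. We have shown that $\varphi_S^l(x)$ does not depend on $l\in S$, up to $\doteq$, and we drop the superscript. Applying (\ref{e:ode}) to each $V$, with $\alpha$ a sum of the $g^l_S$, a clipped $s_K$, or the $i$th entry of $\sigma^t_l$, we obtain for each fixed $x$
\begin{gather}
\frac{p_x(J_K,Z)}{p_\xi(J_K,Z)}\doteq\frac{\rho_K(x)^2}{\rho_K(\xi)^2}\doteq\exp\sum_{S\in\cJ(K)}\varphi_S(x),\label{e:lr}\\
\exp\sum_{S\ni l}\varphi_S(x)\doteq\frac{k_l(x|Y_{l,i})}{k_l(\xi|Y_{l,i})}.\label{e:side}
\end{gather}

Finally, put $v_S(x)=\exp\sum_{S'\subseteq S}\varphi_{S'}(x)$ and $K=\cL\setminus S$. Sum (\ref{e:ode}) for $(T,Z)$ over the descriptions in $S$, and compare with (\ref{e:ode}) for $(J_K,Z)$. This gives
\begin{equation}
P_{\cL\setminus S}\,v_S(x)\doteq1.\label{e:norm}
\end{equation}

\medskip
\textbf{Step 5: The single-letter scheme}. Fix an integer $\kappa$, and work conditionally on $(N,Z)$. Start with the variables $C_S$, where $C_S$ has label $S$. For each non-empty $S$ in turn, take the collection of all current variables whose label is contained in $S$. Replace it by $\kappa$ conditionally iid versions, given all other current variables, and number these by $a_S\in\{1,\dots,\kappa\}$.

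In the resulting array, a variable with label $S$ is indexed by $(a_{S'})_{S'\supseteq S}$. Each index vector $a$ selects a tuple $(C_S^a)_S$ that has the original joint law with $(N,Z)$. In particular, it selects descriptions $T^a=(J_l^a)_l$, and $J^a_l$ depends only on $\{a\}_{\cJ(l)}$. A superscript $a$ on any function means that it is evaluated at $T^a$.

By Lemmas \ref{l:venn} and \ref{l:pin}(a), the initial law is within divergence $O(\theta)$ of the Bayesian network $\prod_SP(c_S|\{c\}_{\cI(S)},N,Z)$. Each replaced collection is closed under taking descendants in this network. By the chain rule, performing the same replacement on both laws multiplies the divergence by at most $\kappa$. So the array is within divergence $O(\theta)$ of the replicated network.

Fix $S$, and put $K=\cL\setminus S$. Let $a$ and $a'$ agree on $\cJ(K)$, with $a_S\ne a'_S$. In the replicated network, $T^a$ and $T^{a'}$ are independent given $\{C^a\}_{\cJ(K)}$. With the first bound of Lemma \ref{l:venn}, this gives
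\[
I(T^a;T^{a'}|J_K^a,Z,N)=O(\theta).
\]
By (\ref{e:lr}), $v_S(x)$ is approximable in probability by bounded continuous functions of $F$. It is bounded on $\{|\xi|\le c\}$. Lemma \ref{l:pin} and (\ref{e:norm}) therefore give
\[
\E\big[(v_S^a(x)-1)(v_S^{a'}(x)-1)\mathbf 1\{|\xi|\le c\}\big]\to0 .
\]
Hence, on $\{|\xi|\le c\}$, the average of $v_S^a(x)$ over $(a_{S'})_{S'\subseteq S}$ is within $O(1/\kappa)+o(1)$ of $1$ in mean square.

Next, suppose that $S'\not\supseteq S$, and pick $l\in S\setminus S'$. Changing $a_{S'}$ leaves $J_l^a$ unchanged, and therefore also $\varphi_S^{l,a}$. Let $\phi_S(x,a)$ be $\varphi_S^{\min S}(x)$ evaluated at the index vector that agrees with $a$ on the sets containing $S$ and equals $1$ elsewhere. Changing one index at a time shows that $\phi_S(x,a)\doteq\varphi_S^a(x)$.

Now let $\kappa\to\infty$ slowly enough that these conclusions persist for all rational $x$. They then hold for all $x$, since the functions $\varphi_S^l$ are uniformly Lipschitz. Let $a$ be uniform, and put
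\[
m_S(x,a)=\frac1\kappa\sum_{a_S}e^{\phi_S(x,a)}.
\]
We claim that $m_S\doteq1$. If this holds for the proper subsets of $S$, then
\[
v_S^a\doteq e^{\phi_S}\prod_{S'\subsetneq S}\frac{e^{\phi_{S'}}}{m_{S'}}.
\]
Both sides are bounded on $\{|\xi|\le c\}$. Average over $(a_{S'})_{S'\subseteq S}$, summing the smallest sets first. The right side becomes exactly $m_S$, and the left side becomes $\doteq1$. The claim follows by induction.

Let $\Lambda$ consist of $i,N,Z$ and the array. Take $X$ with law $\gamma$, independent of $\Lambda$. Draw the indices by
\begin{equation}
\tilde P\big(a_S\,\big|\,x,\{a\}_{\cI(S)},\Lambda\big)=\frac{e^{\phi_S(x,a)}}{\kappa\,m_S(x,a)}.\label{e:scheme}
\end{equation}
With $U_\cL=(\Lambda,a_\cL)$ and $U_S=a_S$ otherwise, this is a law of the form (\ref{e:net}). We check its distortions and rates.

\emph{Distortions.} Take as reference the law in which $a$ is uniform and independent of $(X,\Lambda)$. The density of $\tilde P$ is $\prod_Se^{\phi_S}/m_S$. It has mean one given $(\xi,X)$ and is bounded when $\xi$ and $X$ are, so it is uniformly integrable.

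By (\ref{e:lr}), this density is $\doteq p_X(T^a,Z)/p_\xi(T^a,Z)$. The latter is also a probability density, and under it $(X,Q,T^a)$ has exactly the law of $(\xi,Q,T)$. So under $\tilde P$ these two triples are within $o(1)$ in total variation.

Receiver $K$ knows $\Lambda$ and $\{a\}_{\cJ(K)}$, and hence $i$ and $J_K^a$. It outputs $Y^a_{K,i}$. Since $\E|\xi-X_i|=O(\sqrt t)$, its distortion is at most $D_K+o(1)$.

\emph{Rates.} Let $\pi$ be the density of $X$ given $\{U\}_{\cJ(l)}$, relative to $\gamma$. It is proportional to $\prod_{S\ni l}e^{\phi_S}/m_S$. So $\log\pi$ is uniformly Lipschitz, and $|\log\pi(x)|=O(1+|x|)$. By (\ref{e:side}),
\[
\log\pi(X)\doteq\log k_l(X|Y^a_{l,i})
\]
under the reference law, and hence also under $\tilde P$. Using (\ref{e:flat}),
\begin{align*}
I(X;\{U\}_{\cJ(l)})&=\E\log\pi(X)\\
&=\E\log k_l(X_i|Y_{l,i})+o(1)\le R_l+o(1).
\end{align*}

Since $\Lambda$ is independent of $X$, all rates and distortions are averages over $\Lambda$. By Carath\'eodory's theorem, $\Lambda$ can be replaced by a finite-valued variable. The given tuple is thus a limit of tuples satisfying (\ref{e:region}), and it lies in $\RD_*$. Together with (i), this proves (ii). \hfill$\square$

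\medskip
\textbf{Proof of (iii)}: Let $X$ be uniform on $[-1,1]$. Each individual receiver has alphabet $\{-1,1\}$ and squared error distortion. By symmetry, the test channel $P(y|x)=e^{xy}/(2\cosh x)$ is optimal at its distortion $D^*$, and $k_l(x|y)=1+y\tanh x$.

Fix $S$ with $q=|S|\ge2$. Let receiver $S$ have alphabet $\{0,1\}$, with $d_S(x,0)$ a large constant and
\[
d_S(x,0)-d_S(x,1)=\beta(x)-e^{\Gamma}\beta(-x).
\]
Here $\beta\ge0$ is a non-zero Lipschitz function supported close to $1$, and $\Gamma<4q-2$ is chosen below. We call $d_S(\cdot,0)-D_S$ the gain. The operating point has $D_l=D^*$ and $R_l=R_l^*(D^*)$ for $l\in S$, and zero rate for $l\notin S$. The remaining distortions are set at their zero-rate values.

\emph{A positive gain is achievable.} Let $(X,Y,U_S)$ be the test channel followed by a binary symmetric channel with small positive crossover probability. Given $(X,U_S)$, draw the $U_l$, $l\in S$, independently from the conditional law of $Y$. Let all other variables be constant. The rates are as required.

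Let receiver $S$ output $1$ exactly when $U_S=-1$ and $U_l=1$ for all $l\in S$. As the crossover probability tends to zero, the log-likelihood ratio of this event between $x$ and $-x$ tends to $(4q-2)x$. This exceeds $\Gamma$ on the support of $\beta$, so the gain is positive.

\emph{Without $U_S$ the gain vanishes.} Consider laws (\ref{e:net}) whose rates and side distortions approach the operating point. Put
\[
z_{S'}=\log\frac{P(U_{S'}|X,\{U\}_{\cI(S')})}{P(U_{S'}|-X,\{U\}_{\cI(S')})},\qquad z(\mathcal V)=\sum_{S'\in\mathcal V}z_{S'} .
\]
If $\mathcal V$ is closed under supersets, then $z(\mathcal V)$ is the log-likelihood ratio of $\{U\}_{\mathcal V}$ between $X$ and $-X$. The gain is at most $(\max\beta)\,P\big(z(\cJ(S))>\Gamma\big)$.

Let $\mathcal V\subseteq\cJ(l)$ be closed under supersets. If $l\notin S$, then $z(\mathcal V)\to0$ in probability. So $z_{S'}\to0$ for every $S'\not\subseteq S$.

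If $l\in S$, then by (\ref{e:dual}) and Pinsker's inequality, the posterior of $X$ given $\{U\}_{\cJ(l)}$ approaches $k_l(\cdot|\psi_l)$ in total variation. Since $k_l(x|y)/k_l(-x|y)=e^{2xy}$, every limit law of $(z_{S'})_{S'\subseteq S}$ is supported on the compact polytope given by the constraints $|z(\mathcal V)|\le2$.

Order the elements of $S$ in any way, and let $K_l$ be the set of those preceding $l$. On the polytope,
\[
z(\cJ(S))=\sum_{l\in S}\big[z(\cJ(l))-z(\cJ(l)\cap\cJ(K_l))\big]\le4q-2 .
\]
Since the order is arbitrary, equality forces $z(\cJ(l)\cap\cJ(K))=-2$ for every non-empty $K\subseteq S\setminus\{l\}$. Inclusion--exclusion then gives
\[
z_S=\sum_{\emptyset\ne K\subseteq S\setminus\{l\}}(-1)^{|K|+1}z(\cJ(l)\cap\cJ(K))=-2.
\]
So the maximum of $z(\cJ(S))$ on the section $z_S=0$ is strictly less than $4q-2$. Choose $\Gamma$ strictly between the two.

If $I(X;U_S|\{U\}_{\cI(S)})=0$, then $z_S=0$, and no positive gain remains in the limit. Defining $d_S$ in this way for every $S$ gives a single instance that proves (iii). \hfill$\square$

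\section{Conclusion}

For sources with a density bounded away from zero on a compact interval, under Lipschitz distortion measures, CMS with joint indexing achieves every achievable tuple with no excess marginal rate, for any number of descriptions. In this regime neither refinement layers nor algebraic codes enlarge the region, while each shared codeword can be necessary.

Two questions remain. We have given no bound on the alphabet sizes of the $U_S$. We have also not treated finite-alphabet sources, such as the binary symmetric source of \cite{ZB,VAR}, because the proof of (\ref{e:mono}) translates the source by a small amount and this has no direct discrete counterpart.

\end{document}
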